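# Nonanticipative Rate Distortion with Perfect Realism: Exact Rate–Delay Thresholds for Oversampled Gaussian Sources and Unstable Linear Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reproduction is *realistic* if, as a process, it has exactly the law of the source. With unlimited delay, realism at most doubles the mean square error at a given mutual information rate. This paper determines its cost when the delay is limited to $d$ samples, for a) finely sampled smooth Gaussian sources and b) unstable linear sources.

For a), a scalar stationary Gaussian process, with spectral density bounded away from zero on bounded intervals, is sampled with period $\delta$. Given a rate of $R>0$ nats per sample, let $k\le d$ be the largest integer with $(d+k)!\,(d-k)!/(d!)^2<e^{2R}$. If the process has $2k+1$ mean square derivatives, the least distortion of a realistic reproduction is $(c+o(1))\delta^{4k+2}$ as $\delta\to0$. The constant $c$ is explicit and vanishes only at the threshold rates. At zero delay this is the error of an exact copy that arrives $1/(e^{2R}-1)$ samples late, whereas without realism the error is $o(\delta^2)$ at every positive rate. The factor two therefore fails by an unbounded amount, and no fixed increase in rate restores it. The same distortion is the optimum for realistic Joint Source-Channel Coding (JSCC) over a white Gaussian channel with feedback and capacity $R$.

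For b), the source is a detectable and stabilizable Gauss-Markov model in innovations form. The infimum of the rates that allow a realistic reproduction with bounded error is half the logarithm of a ratio of two Gramian determinants. A version for a wide class of non-Gaussian noises is proved for fully observed sources whose modes are all strictly unstable.

## I. Introduction

In real-time lossy coding, a source emits $X_1,X_2,\ldots$, and the receiver must commit to a reproduction $Y_t$ before the encoder has seen anything beyond $X_{t+d}$. The least mutual information rate compatible with this restriction and a given distortion is the nonanticipative Rate Distortion Function (RDF). It is due to Gorbunov and Pinsker [2], who also studied positive delays [3].

Stavrou, Kourtellaris and Charalambous [1] used this function to design zero-delay JSCC systems for sources with memory. Two of their solutions have a property that the optimization did not ask for.

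*Example-BSMS.* For the Binary Symmetric Markov Source (BSMS) with Hamming distortion, the optimal zero-delay reproduction is a Markov chain with the transition matrix of the source [1, Sec. IV-B].

*Example-GM.* For the scalar first-order Gauss-Markov source, the optimal stationary reproduction is Gauss-Markov with the same pole. A change of scale gives it the law of the source.

Equality of the laws of $Y$ and $X$ is known as distribution preservation [4] or perfect realism. With unlimited delay it costs at most a factor of two in mean square error, because the decoder can sample from the conditional law of the source given its description [5]. The two examples suggest that realism is equally cheap in real time. We show that it is not, and compute its cost

**(a)** for oversampled smooth Gaussian sources, at every rate and every delay;

**(b)** for unstable linear sources, where the question is which rates keep the error bounded.

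### A. Motivation

Realism matters most for audio, video and motion, which are smooth in time and often coded under a delay constraint. Posterior sampling is not available there, since later messages change the conditional law of samples that have already been displayed.

The obstacle is a lag. A realistic Gaussian reproduction is the source model driven by a second white sequence. The transfer function from the source innovations to that sequence is causal and has gain at most one. Unless it is constant, such a filter cannot have unit gain at zero frequency without a positive group delay there. An ordinary decoder removes this delay by extrapolation. A realistic decoder cannot, because extrapolation changes the spectrum. A first-order source is too rough for the lag to dominate the error, but for a smooth source it does.

### B. Summary of Main Results and Related Literature

Let $D^{re}_d(R)$ and $D^{na}_d(R)$ be the least distortions at rate $R$ and delay $d$, with and without realism.

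**Characterization and JSCC Design.** For scalar stationary Gaussian sources with integrable log-spectrum, Theorem III.1 expresses $D_d^{re}(R)$ as a convex program over one analytic function. It also shows that $D_d^{re}(R)$ is the optimal distortion of realistic codes over a white Gaussian channel with feedback and capacity $R$.

**Oversampled Gaussian Sources.** Theorem IV.1 is the main result. Under a positivity condition and a smoothness condition on the spectrum, it gives the limit of $\delta^{-(4k+2)}D^{re}_d(R)$ in closed form. The index $k$ increases by one at each of the rates
$$\tfrac12\log\frac{(d+j)!\,(d-j)!}{(d!)^2},\qquad j=1,\ldots,d .$$
For every differentiable source satisfying the positivity condition, Corollary IV.2 deduces that $D_0^{re}(R')/D_0^{na}(R)\to\infty$ for all $R,R'>0$.

**Unstable Sources.** The classical data-rate theorem says that bounded error requires a rate equal to the sum of the log-magnitudes of the unstable eigenvalues [12], [13]. Theorem V.1 gives the exact counterpart under realism for the two classes of sources in the abstract. In the Gaussian case the threshold is infinite at zero delay whenever the dynamics have an unbounded orbit, and it tends to the classical value as $d\to\infty$.

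**Related Literature.** The closest work is that of Salehkalaibar et al. [6]. For a few frames of a first-order Gauss-Markov source, they show that preserving the joint law can cost more than a factor of two at low rates, and that early errors persist. Freirich, Michaeli and Meir [7] study causal filtering with perfect realism for a fixed observation model, without a rate constraint. Stavrou and He [8] treat a conditional perception constraint for first-order Markov sources. Noncausal coding of Gaussian processes with a perception constraint is studied in [9], and delay without realism in [10], [11]. To our knowledge, the thresholds and constants found here are new.

Several of the tools are borrowed:

- Lemma II.3 is the innovations encoder of [1], [13], parametrized by the error covariance as in [15].
- Frequency-domain design with noise feedback appears in [14].
- Lemma III.2 is a determinant bound of the kind used in minimum entropy interpolation [17]. Our use of it near the unit circle is related to Julia's lemma [16] and boundary rigidity [18].
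- The kernel in Theorem V.1(2) is an instance of the intertwining construction of [19].

The benefit of look-ahead in coupling integrated Brownian motions was studied in [20].

## II. Realistic Nonanticipative Reproductions

Logarithms are natural, and $X^n=(X_1,\ldots,X_n)$. On the unit circle $z=e^{-\mathrm i\omega}$, and $\int$ without limits means $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$.

**Definition II.1** (Reproduction with delay $d$). A process $Y$ is a *reproduction of $X$ with delay* $d\in\{0,1,\ldots\}$ if
$$Y^t\leftrightarrow X^{t+d}\leftrightarrow X_{t+d+1}^\infty$$
is a Markov chain for every $t$. Its *rate* and *distortion* are
$$\limsup_{n\to\infty}\frac1nI(X^{n+d};Y^n),\qquad \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E|X_t-Y_t|^2 .$$
It is *realistic* if $Y$ has the law of $X$. The infimum of the distortion over reproductions with delay $d$ and rate at most $R$ is $D_d^{na}(R)$. The infimum over the realistic ones is $D^{re}_d(R)$.

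Reproductions need not be linear, jointly Gaussian or jointly stationary.

### A. Innovations

Call a source *regular* if it is scalar, zero-mean, stationary and Gaussian, with a spectral density $S$ such that $\log S$ is integrable. Gram-Schmidt orthogonalization gives
$$X_t=\sum_{j=0}^{t-1}h_{t,j}W_{t-j},\qquad h_{t,0}>0,$$
with $W$ IID $N(0,1)$. Given any $Y$, define $V$ by
$$Y_t=\sum_{j=0}^{t-1}h_{t,j}V_{t-j}.\tag{II.1}$$
Then $Y$ is realistic if and only if $V$ is IID $N(0,1)$. The map is causal and causally invertible, so the pairs $(X,Y)$ and $(W,V)$ have the same delay and rate.

**Lemma II.2** (Distortion of a stationary coupling). For a regular source, $H_t(z)=\sum_jh_{t,j}z^j$ converges in $L^2$ to a function $H$ with $|H|^2=S$. If $W$ and $V$ are white with unit variance and jointly stationary, and $W-V$ has spectral density $\Psi$, then $\mathbb E|X_t-Y_t|^2\to\int\Psi S$.

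*Proof.* Extend $X$ to all integers, and let $X_t=\sum_jh_jW^\infty_{t-j}$ be its Wold expansion. Finite-past predictors converge to the infinite-past predictor, so $\mathbb E|W_t-W_t^\infty|^2\to0$. Hence $h_{t,j}\to h_j$ for each $j$. Since $\sum_jh_{t,j}^2=\sum_jh_j^2$, the convergence holds in $\ell^2$. Finally, $\mathbb E|X_t-Y_t|^2=\int\Psi|H_t|^2$ and $\Psi\le4$. ∎

### B. Realization by a Linear Recursion

**Lemma II.3** (Realization). Let $W_t$ be IID $N(0,I)$. Suppose that real matrices $A,B,L$ and $P\succ0$, with $B$ and $L$ of the same size, satisfy
$$P':=APA^T+BB^T=P+LL^T.\tag{II.2}$$
Let $\eta_0\sim N(0,P)$ be a linear function of $W^d$ and of Gaussian variables independent of $W$. Let $N_t$ be IID $N(0,\Sigma)$ and independent of all these variables, where
$$\Sigma=I-L^TP'^{-1}L=(I+L^TP^{-1}L)^{-1}.$$
Put
$$V_t=L^TP'^{-1}(A\eta_{t-1}+BW_{t+d})+N_t,\qquad \eta_t=A\eta_{t-1}+BW_{t+d}-LV_t.\tag{II.3}$$
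The following hold.

**(1)** $V$ is IID $N(0,I)$, and $\eta_t\sim N(0,P)$ is independent of $V^t$.

**(2)** $V$ reproduces $W$ with delay $d$ and rate at most $\frac12\log(\det P'/\det P)$.

**(3)** If $(A,L)$ is controllable, then $\Phi=(I-LL^TP'^{-1})A$ has spectral radius less than one. In this case $\eta_0$ can be chosen so that $(W,V,\eta)$ is jointly stationary.

*Proof.* (1) By induction, $\eta^-=A\eta_{t-1}+BW_{t+d}$ is $N(0,P')$ and independent of $V^{t-1}$. Thus $V_t$ has covariance $I$ and $\mathbb E[\eta^-V_t^T]=L$. Hence $\eta_t=\eta^--LV_t$ is independent of $V^t$ and has covariance $P'-LL^T=P$.

(2) The delay is clear from (II.3). Moreover,
$$I(W^{n+d};V^n)\le h(V^n)-h(V^n\mid W^{n+d},\eta_0)=-\tfrac n2\log\det\Sigma,$$
and $\det\Sigma=\det P/\det P'$.

(3) With $\tilde B=(I-LL^TP'^{-1})B$ we have $\eta_t=\Phi\eta_{t-1}+\tilde BW_{t+d}-LN_t$. Therefore
$$P=\Phi P\Phi^T+\tilde B\tilde B^T+L\Sigma L^T.$$
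Suppose $a^*\Phi=\mu a^*$ with $a\ne0$ and $|\mu|\ge1$. The equation forces $a^*L=0$, and then $a^*A=\mu a^*$. This contradicts controllability.

Now run the recursion from $-\infty$, using auxiliary independent $W_t,N_t$ for $t\le0$. The stationary covariance of $\eta_t$ is the unique solution of the last equation, which is $P$. ∎

## III. Optimal Realistic Reproduction and JSCC Design

Let $\mathcal V$ be the set of functions $v(z)=\sum_{j\ge0}v_jz^j$ with real coefficients that are analytic and bounded by one in the unit disc. Define
$$\mathcal R(v)=-\frac12\int\log(1-|v|^2),\qquad \Psi_v=2-2\operatorname{Re}(z^{-d}v)=|1-z^{-d}v|^2+1-|v|^2.\tag{III.1}$$
If $\mathcal R(v)<\infty$, there is an outer function $g$ with real coefficients such that $|v|^2+|g|^2=1$ on the circle and $g_0=e^{-\mathcal R(v)}$ [16].

Consider the channel $\tilde U_t=U_t+N_t$, with IID $N(0,1)$ noise and power constraint $\mathbb EU_t^2\le\mathsf{snr}$. In a *feedback code with delay $d$*, the input $U_t$ depends on $(X^t,\tilde U^{t-1})$ and the output $Y_t$ depends on $\tilde U^{t+d}$. Both may also depend on shared or private randomness independent of the source and the noise.

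**Theorem III.1** (Characterization and source-channel matching). For a regular source and $R>0$,
$$D^{re}_d(R)=\inf\Big\{\int\Psi_vS:\ v\in\mathcal V,\ \mathcal R(v)\le R\Big\}.\tag{III.2}$$
If $\mathsf{snr}=e^{2R}-1$, this is also the infimum of the distortion over feedback codes with delay $d$ and realistic output. The value $\int\Psi_vS$ is attained by
$$U_t=\frac1{g_0}\Big(\sum_{j\ge0}v_jW_{t-j}+\sum_{j\ge1}g_jN_{t-j}\Big),\qquad V_t=g_0\tilde U_{t+d},\tag{III.3}$$
with $Y$ given by (II.1). The encoder generates $W_t,N_t$ for $t\le0$ privately.

*Proof.* See Appendix A. ∎

The decoder is the source model driven by the scaled channel output, so it needs no randomness of its own. The next lemma turns the rate constraint into a constraint on finitely many values of $v$.

**Lemma III.2** (Determinant bound). Let $v\in\mathcal V$ with $\mathcal R(v)\le R$, and let $z_0,\ldots,z_k\in[0,1)$. Then
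$$\det\left[\frac{1-z_iz_j\,v(z_i)v(z_j)}{1-z_iz_j}\right]\le e^{2R}\det\left[\frac{1-v(z_i)v(z_j)}{1-z_iz_j}\right].\tag{III.4}$$

*Proof.* Call the left matrix $P'$ and the right matrix $P$, and put $w=(v(z_i))_i$. Then $P=P'-ww^T$.

Take independent two-sided standard white sequences $W,N$. The sequence $\mu_t=\sum_jv_jW_{t-j}+\sum_jg_jN_{t-j}$ is white. The variables $\zeta_i=\sum_{j\ge0}z_i^jW_{-j}$ satisfy $\mathbb E[\zeta_i\mu_{-l}]=z_i^lv(z_i)$ for $l\ge0$. Hence the residual $\eta$ of $\zeta$ after projection on $\mu_{-1},\mu_{-2},\ldots$ has covariance $P'$.

Since $\eta$ is independent of $N_0$,
$$w=\mathbb E[\eta\,\mu_0]=\mathbb E[\eta\,(\mu_0-g_0N_0)].$$
The Cauchy-Schwarz inequality gives $ww^T\preceq(1-g_0^2)P'$, so $P\succeq0$. If $P'$ is singular there is nothing more to prove. Otherwise
$$\det P=(1-w^TP'^{-1}w)\det P'\ge g_0^2\det P'.\qquad∎$$

**Example** (First-order Gauss-Markov source). Let the source have pole $\alpha\in[0,1)$ and variance $\sigma_X^2$, and let $d=0$. Then $S/\sigma_X^2$ is a Poisson kernel, so $\int\Psi_vS=2\sigma_X^2(1-v(\alpha))$. Lemma III.2 with one point gives
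$$v(\alpha)\le L:=\sqrt{\frac{e^{2R}-1}{e^{2R}-\alpha^2}}.$$
Lemma II.3 with $A=\alpha$, $B=1$ and $P=1/(e^{2R}-\alpha^2)$ attains this correlation, because $\sum_j\alpha^jW_{t-j}=\eta_t+L\sum_j\alpha^jV_{t-j}$. Thus $D_0^{re}=2\sigma_X^2(1-L)$. The known scalar formula [1, Sec. IV-C] reads $D_0^{na}=\sigma_X^2(1-L^2)$. For this source, realism costs the factor $2/(1+L)\le2$.

## IV. Oversampled Gaussian Sources

Let $\mathsf X(\tau)$, $\tau\in\mathbb R$, be a scalar zero-mean stationary Gaussian process with covariance $\int_{\mathbb R}e^{\mathrm i\lambda\tau}f(\lambda)\,d\lambda$. Throughout this section we assume:

**(S)** $f$ is bounded away from zero on every bounded interval.

The source is $X_t=\mathsf X(t\delta)$. Its spectral density is integrable and bounded below, so it is regular. For every bounded $2\pi$-periodic $\Psi$,
$$\int\Psi S=\int_{\mathbb R}\Psi(\delta\lambda)f(\lambda)\,d\lambda.\tag{IV.1}$$

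If $\int_{\mathbb R}\lambda^{2m}f\,d\lambda<\infty$, let $\varphi_m$ be the monic polynomial of degree $m$ with least norm in $L^2(f)$, and put
$$\sigma_m^2=\int_{\mathbb R}\varphi_m^2f\,d\lambda>0.$$
This is the variance of the derivative $\mathsf X^{(m)}(0)$ given $\mathsf X(0),\ldots,\mathsf X^{(m-1)}(0)$.

Define the increasing sequence
$$\rho_k=\prod_{j=0}^{k-1}\frac{d+1+j}{d-j}=\frac{(d+k)!\,(d-k)!}{(d!)^2}\quad(0\le k\le d),\qquad\rho_{d+1}=\infty .$$

**Theorem IV.1** (Exact rate–delay law). Assume (S), and fix $d\ge0$ and $R>0$. Let $k\in\{0,\ldots,d\}$ be determined by $\rho_k<e^{2R}\le\rho_{k+1}$, and put $m=2k+1$. If $\int_{\mathbb R}\lambda^{2m}f\,d\lambda<\infty$, then
$$\lim_{\delta\to0}\frac{D^{re}_d(R)}{\delta^{2m}}=\kappa^2\sigma_m^2,\tag{IV.2}$$
where
$$\kappa=\frac{(k!)^2}{(2k)!\,(2k+1)!}\cdot\frac{(d+k)!}{(d-k)!}\left(\frac{(2k+1)\rho_k}{e^{2R}-\rho_k}-(d-k)\right).\tag{IV.3}$$
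Here $\kappa\ge0$, with equality only when $e^{2R}=\rho_{k+1}$.

*Proof.* See Appendices B and C. ∎

**Special cases.** Put $\tau=1/(e^{2R}-1)$. Over the Gaussian channel, $\tau=1/\mathsf{snr}$.

**(1)** *Zero delay.* Here $k=0$ at every rate, and
$$D_0^{re}(R)\sim\tau^2\delta^2\,\mathbb E|\mathsf X'(0)|^2\sim\mathbb E|\mathsf X(\tau\delta)-\mathsf X(0)|^2 .$$
The best realistic reproduction is as inaccurate as an exact copy that is $\tau$ samples late. Further smoothness of the source does not help.

**(2)** *Short delay.* If $d\le\tau$, then $k=0$ and $\kappa=\tau-d$. The allowed delay is subtracted from the lag.

**(3)** *Unit delay.* The only threshold is half a bit per sample. Above it, a three times differentiable source has $D_1^{re}(R)\sim\sigma_3^2\delta^6/(e^{2R}-2)^2$.

**(4)** *Long delay.* For fixed $k\ge1$ and $d\to\infty$, the $k$th threshold rate $\frac12\log\rho_k$ is asymptotic to $k^2/(2d)$.

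Without realism there is no such limit on the order of accuracy.

**Corollary IV.2** (Unbounded cost of realism). Assume (S) and $\int_{\mathbb R}\lambda^{2j}f\,d\lambda<\infty$ for an integer $j\ge1$. Then $D_0^{na}(R)=o(\delta^{2j})$ for every $R>0$. Consequently,
$$\lim_{\delta\to0}\frac{D_0^{re}(R')}{D_0^{na}(R)}=\infty\qquad\text{for all }R,R'>0 .$$
If all moments of $f$ are finite, the same holds with $D_d^{re}(R')$ in the numerator, for every fixed $d$.

*Proof.* See Appendix C. ∎

The first limit already holds for the second-order Gauss-Markov process with $f(\lambda)=(1+\lambda^2)^{-2}$.

**Remark IV.3** (Scope). The lower bounds in Theorems III.1 and IV.1 use only that $Y$ has the mean and covariances of $X$. They also apply to codes for a noiseless channel, where the mutual information is at most the entropy of the received bits. We do not claim that such codes attain them. Exact equality of the covariances is used throughout, and the results say nothing about approximate realism.

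## V. Data-Rate Theorem for Unstable Sources

Let $R_d^{\min}$ be the infimum of the rates of realistic reproductions with delay $d$ that satisfy $\sup_t\mathbb E|X_t-Y_t|^2<\infty$. Consider the multidimensional source
$$Z_t=AZ_{t-1}+BW_t,\qquad X_t=CZ_{t-1}+FW_t,\qquad Z_0=0,\tag{V.1}$$
under the following assumption.

**(G)** $W_t$ is IID $N(0,I)$, $F$ has full column rank, $(C,A)$ is detectable, and $(A,B)$ is stabilizable.

The partially observed source of [1] has this innovations form when its observation noise is nondegenerate and its Kalman filter starts in steady state.

Let $\mathcal B=\{x:\sup_{t\ge0}|A^tx|<\infty\}$. Let $(\bar A,\bar B)$ be the pair induced on the quotient of the state space by $\mathcal B$, and put
$$\Gamma_d=\sum_{j=0}^{d-1}\bar A^j\bar B\bar B^T(\bar A^j)^T .$$

**Theorem V.1** (Minimum rate of realistic tracking).

**(1)** Under (G),
$$R^{\min}_d=\frac12\log\frac{\det\Gamma_{d+1}}{\det\Gamma_d}.\tag{V.2}$$
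The right side is read as $0$ if the quotient is trivial, and as $+\infty$ if $\Gamma_d$ is singular. It is nonincreasing in $d$ and tends to $\sum_i\log\max(1,|\lambda_i(A)|)$.

**(2)** Let $X_t=AX_{t-1}+W_t$ with $X_0=0$, where every eigenvalue of $A$ has modulus greater than one. Let $W_t$ be IID with finite variance, and suppose that the zero set of its characteristic function has empty interior. Then
$$R_d^{\min}=I(X_1;X_{d+1}).$$
This rate is attained by drawing $Y_t$ from the conditional law of $X_t$ given $(X_{t-1},X_{t+d})$, evaluated at $(Y_{t-1},X_{t+d})$.

*Proof.* See Appendix D. ∎

For a scalar Gaussian source with pole $|\alpha|>1$, the threshold is $\frac12\log\frac{\alpha^{2d+2}-1}{\alpha^{2d}-1}$. For the double integrator it is $\frac12\log(1+1/d)$, although the classical threshold is zero. Both are infinite at $d=0$.

**Remark V.2** (The BSMS). Suppose $D=\mathbb P(X_\tau\ne X_0)\le\frac12$ for an integer $\tau\ge1$. The BSMS formula of [1] then reads $R^{na}(D)=I(X_1;X_{\tau+1}\mid X_0)$. Its optimal kernel is the conditional law of $X_1$ given $(X_0,X_{\tau+1})$, evaluated at $(Y_{t-1},X_t)$. This is the kernel of part (2) with its output displayed $\tau$ samples late. So Example-BSMS also contains a lag, which happens to be an optimal use of the allowed distortion.

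## VI. Conclusion

Under a delay constraint, perfect realism can cost far more than a factor of two. For smooth oversampled Gaussian sources satisfying (S), it limits the order of accuracy. The attainable order changes at explicit rates, and the leading constant is explicit between them. For the unstable linear sources of Section V, it makes the minimum data rate depend on the delay. Approximate realism and vector versions of Theorem IV.1 are not treated here.

## Appendix A. Proof of Theorem III.1

Let $D^*$ be the right side of (III.2).

*Codes are reproductions.* Let $\Omega$ collect the randomness of a feedback code. Its output has delay $d$, and
$$I(X^{n+d};Y^n)\le I(X^{n+d},\Omega;\tilde U^{n+d})=h(\tilde U^{n+d})-h(N^{n+d})\le(n+d)R .$$
So a realistic code has distortion at least $D_d^{re}(R)$.

*Achievability.* In (III.3) the encoder knows the past noise through feedback. Its power is $g_0^{-2}-1\le\mathsf{snr}$. Also
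$$V_t=\sum_{j\ge0}v_jW_{t+d-j}+\sum_{j\ge0}g_jN_{t+d-j}.$$
Thus $V$ is white and $W-V$ has spectral density $\Psi_v$. By Lemma II.2 the distortion is $\int\Psi_vS$.

*Converse.* It remains to prove $D_d^{re}(R)\ge D^*$. Let $Y$ have delay $d$, rate at most $R$, and the mean and covariances of $X$. Then $V$ is orthonormal. For $s>t+d$ the variable $W_s$ is independent of $X^{t+d}$, so the Markov chain in Definition II.1 gives
$$\mathbb E[V_tW_s]=0,\qquad s>t+d.\tag{A.1}$$
Put $n'=n+d$ and $M=[\mathbb E\,V_tW_s]_{t\le n,\,s\le n'}$. The vector $W^{n'}-M^TV^n$ has covariance $I-M^TM$. The Gaussian maximum entropy bound yields
$$I(W^{n'};V^n)\ge-\tfrac12\log\det(I-M^TM).\tag{A.2}$$

By (A.1),
$$v^{(n)}(z)=\frac1{n'}\sum_{t,s}M_{ts}\,z^{t+d-s}$$
is a polynomial. On the circle, the unit vector $a=(z^{-s}/\sqrt{n'})_{s\le n'}$ satisfies $|v^{(n)}|\le|Ma|\le1$ and $n'\int aa^*=I$. Let $\phi(x)=-\frac12\log(1-x)$. Jensen's inequality, applied in an eigenbasis of $M^TM$, gives
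$$\operatorname{tr}\phi(M^TM)=n'\int a^*\phi(M^TM)a\ge n'\int\phi(|Ma|^2)\ge n'\,\mathcal R(v^{(n)}).$$
Hence $v^{(n)}\in\mathcal V$ and $\limsup_n\mathcal R(v^{(n)})\le R$.

Next fix a real polynomial $\tilde H=\sum_j\tilde h_jz^j$ with $\|\tilde H-H\|_2<\varepsilon$. Let $\tilde X,\tilde Y$ be the outputs of $\tilde H$ with inputs $W,V$, taken as zero at times $t\le0$. By Lemma II.2, for large $t$ they are within $\varepsilon$ of $X_t,Y_t$ in $L^2$. Expanding the finite sums,
$$\frac1n\sum_{t\le n}\mathbb E[\tilde X_t\tilde Y_t]=\sum_{i,j}\tilde h_i\tilde h_j\,v^{(n)}_{d+i-j}+O(1/n)=\int z^{-d}v^{(n)}|\tilde H|^2+O(1/n).$$
So the average of $\mathbb E|\tilde X_t-\tilde Y_t|^2$ is $\int\Psi_{v^{(n)}}|\tilde H|^2+O(1/n)$. Since $0\le\Psi_{v^{(n)}}\le4$ and $\varepsilon$ is arbitrary,
$$\frac1n\sum_{t\le n}\mathbb E|X_t-Y_t|^2=\int\Psi_{v^{(n)}}S+o(1).$$

Convexity of $\phi$ gives $\mathcal R(cv)\le c^2\mathcal R(v)$ for $0\le c\le1$. We can therefore choose $c_n\to1$ so that $c_nv^{(n)}$ is feasible in (III.2). This changes the last integral by $o(1)$, so the distortion is at least $D^*$. ∎

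## Appendix B. Proof of Theorem IV.1: Lower Bound

*Step 1: Two determinants.* For $a\in\{d,d+1\}$ let
$$G_a=\left[\sum_{l=0}^{a-1}\frac{(-l)^i}{i!}\frac{(-l)^j}{j!}\right]_{i,j=0}^k ,$$
and let $J$ be the matrix whose only nonzero entry is a $1$ in position $(k,k)$.

The monic orthogonal polynomial of degree $j$ for counting measure on $\{0,\ldots,a-1\}$ has squared norm $(j!)^2\gamma_j(a)$ [21, §2.8], where
$$\gamma_j(a)=\frac{(j!)^2}{(2j)!\,(2j+1)!}\prod_{i=-j}^{j}(a+i).$$
The leading principal minors of $G_a$ are therefore the products $\gamma_0(a)\cdots\gamma_j(a)$. This includes the case $j=a$, where both sides vanish. It follows that
$$\det(G_a+\xi J)=(\gamma_k(a)+\xi)\prod_{j<k}\gamma_j(a).$$
For $j<d$ we have $\gamma_j(d)>0$ and $\gamma_j(d+1)/\gamma_j(d)=(d+1+j)/(d-j)$. Substituting and using (IV.3),
$$e^{2R}\det(G_d+\xi J)-\det(G_{d+1}+\xi J)=(\xi-\kappa)(e^{2R}-\rho_k)\prod_{j<k}\gamma_j(d).\tag{B.1}$$
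This has the sign of $\xi-\kappa$. The assertion about the sign of $\kappa$ follows directly from (IV.3).

*Step 2: Representation of the error.* Take a sequence $\delta\to0$ and functions $v=v_\delta\in\mathcal V$ with $\mathcal R(v)\le R$ such that
$$\delta^{-2m}\int_{\mathbb R}\Psi_v(\delta\lambda)f(\lambda)\,d\lambda\to c_*<\infty.\tag{B.2}$$
By (III.2) and (IV.1), it suffices to show that $c_*\ge\kappa^2\sigma_m^2$.

Use the variable $s=2(1-z)/(1+z)$. It maps the disc onto the right half-plane, and the point $e^{-\mathrm i\omega}$ to $\mathrm iy$ with $y=2\tan(\omega/2)$. Put
$$\Delta(s)=1-z^{-d}v(z),\qquad T(s)=\sum_{j=1}^dv_{d-j}(z^j-z^{-j}).$$
The function $T$ is odd in $s$. Since $|v_j|\le1$, it is analytic and bounded on $|s|\le1$ by a constant depending only on $d$. Thus $T(s)=\sum_j(-1)^jb_js^{2j+1}$, with real $b_j$ bounded uniformly in $j$ and $\delta$.

The negative powers of $z$ cancel in $\Delta-T$, so this function is bounded and analytic in the half-plane. It is real on the real axis. On the boundary $T$ is imaginary, so the real part of $\Delta-T$ is the even function $u(y)=\Psi_v(\omega)/2\ge0$. The Poisson formula gives
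$$\Delta(s)=T(s)+\frac1\pi\int_{\mathbb R}\frac{s\,u(y)}{s^2+y^2}\,dy.\tag{B.3}$$

*Step 3: The rescaled error converges to a polynomial.* By (S) and (B.2), $\int_{|y|\le K\delta}u\,dy=O(\delta^{2m+1})$ for each fixed $K$. We may therefore let $K=K(\delta)\to\infty$ so slowly that, for small $\delta$,
$$\int_{|y|\le K\delta}u\,dy\le\delta^{2m+1/2}.$$
Split the integral term in (B.3) into $\Delta_1$, over $|y|\le K\delta$, and $\Delta_2$, over the rest. Since $u$ is even,
$$\Delta_1(s)=\frac1\pi\int_{|y|\le K\delta}\frac{u(y)}{s-\mathrm iy}\,dy .$$
For $x>0$ this gives $|\Delta_1(\delta x)|\le\delta^{2m-1/2}/x=o(\delta^m)$.

Kolmogorov's inequality [16, Ch. III] states that the boundary values of the Cauchy integral of an integrable function $\psi$ exceed $b$ in modulus on a set of measure at most $c\|\psi\|_1/b$. For each $\varepsilon>0$, it follows that $|\Delta_1(\mathrm iy)|>\varepsilon\delta^m$ only on a set of measure $O(\delta^{m+1/2})=o(\delta)$.

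For $|s|<K\delta$,
$$\Delta_2(s)=\sum_{j\ge0}(-1)^ja_js^{2j+1},\qquad a_j=\frac1\pi\int_{|y|>K\delta}\frac{u(y)}{y^{2j+2}}\,dy .$$
Because $u\ge0$, we have $0\le a_{j+1}\le a_j/(K\delta)^2$. Define
$$q_\delta(x)=\sum_{j=0}^k(-1)^j(a_j+b_j)\,\delta^{2j-2k}x^{2j+1},$$
and let $\|q_\delta\|$ be its largest coefficient in modulus. Then $a_k\le\|q_\delta\|+O(1)$. Uniformly for bounded complex $x$,
$$\delta^{-m}(T+\Delta_2)(\delta x)-q_\delta(x)=O(a_kK^{-2}+\delta^2)=o(1+\|q_\delta\|).$$

Now evaluate at $\omega=\delta\lambda$, where $y=\delta\lambda(1+o(1))$. In measure on bounded $\lambda$-intervals,
$$\delta^{-m}\Delta=q_\delta(\mathrm i\lambda)+o(1+\|q_\delta\|).$$
By (III.1), $|\Delta|^2\le\Psi_v$. If $\|q_\delta\|$ were unbounded, a subsequence of $q_\delta/\|q_\delta\|$ would tend to a nonzero polynomial $q$. Fatou's lemma and (B.2) would give $\int_{\mathbb R}|q(\mathrm i\lambda)|^2f\,d\lambda=0$, which is impossible.

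Along a subsequence, then, $q_\delta$ converges to a real odd polynomial $q$ of degree at most $m$. Write its coefficient of $x^m$ as $(-1)^k\xi$. Fatou's lemma and the definition of $\sigma_m$ give
$$c_*\ge\int_{\mathbb R}|q(\mathrm i\lambda)|^2f(\lambda)\,d\lambda\ge\xi^2\sigma_m^2.\tag{B.4}$$
The estimates on the positive axis give, for each fixed $x>0$,
$$v(e^{-\delta x})=e^{-d\delta x}\big(1-\delta^m(q(x)+o(1))\big).\tag{B.5}$$

*Step 4: The rate constraint bounds $\xi$.* Apply Lemma III.2 with $z_i=e^{-\delta x_i}$ and $x_i=i+1$, for $0\le i\le k$. By (B.5), the two matrices in (III.4)have entries
$$\sum_{l=0}^{a-1}e^{-l\delta x_i}e^{-l\delta x_j}+\delta^{2k}\left(\frac{q(x_i)+q(x_j)}{x_i+x_j}+o(1)\right),$$
with $a=d+1$ on the left and $a=d$ on the right.

In both matrices, take divided differences of orders $0,\ldots,k$ at the nodes $\delta x_0,\ldots,\delta x_k$, first in the rows and then in the columns. This multiplies the two determinants by the same positive number. The first term converges to $G_a$.

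A divided difference of order $i$ is $\delta^{-i}$ times a fixed linear combination. The second term therefore survives only in position $(k,k)$. Since $q$ is odd, $(q(x)+q(x'))/(x+x')$ is a polynomial of total degree at most $2k$. Its divided difference of order $k$ in each variable is its coefficient of $x^kx'^k$, which equals $\xi$.

In the limit,
$$\det(G_{d+1}+\xi J)\le e^{2R}\det(G_d+\xi J).$$
By (B.1), $\xi\ge\kappa\ge0$. Together with (B.4), this proves the lower bound. ∎

## Appendix C. Proof of Theorem IV.1: Upper Bound, and Proof of Corollary IV.2

*Step 1: Solutions of (II.2).* Identify $\mathbb R^{m+1}$ with power series in a variable $s$ modulo $s^{m+1}$. For a real odd polynomial $\theta$, let $A$ be multiplication by $e^{-s}$, let $B=1$, and let $L_\theta=e^{-\theta(s)}$. The vectors $(A-I)^jL_\theta$, $0\le j\le m$, form a triangular basis, so $(A,L_\theta)$ is controllable.

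Since $s+s'$ divides $\theta(s)+\theta(s')$, the function
$$K_\theta(s,s')=\frac{1-e^{-\theta(s)-\theta(s')}}{1-e^{-s-s'}}$$
is analytic at the origin. Let $P_\theta$ be the symmetric matrix of its coefficients of $s^is'^j$, for $0\le i,j\le m$. The identities
$$e^{-s-s'}K_\theta+1=K_\theta+e^{-\theta(s)-\theta(s')}=K_{\theta+s}$$
give
$$AP_\theta A^T+BB^T=P_\theta+L_\theta L_\theta^T=P_{\theta+s}.$$

Suppose we add $(-1)^l\beta s^{2l+1}$ to $\theta$. This changes $K_\theta$ by
$$(-1)^l\beta\,\frac{s^{2l+1}+s'^{\,2l+1}}{s+s'}+\text{terms of total degree greater than }2l.$$
Within the block of indices $0,\ldots,l$, it changes only the $(l,l)$ entry of $P_\theta$, which increases by $\beta$. The same is true of $P_{\theta+s}$.

*Step 2: Choice of $\theta$.* Fix $\xi>\kappa$ and start with $\theta(s)=ds+(-1)^k\xi s^m$. The blocks of $P_\theta$ and $P_{\theta+s}$ with indices $0,\ldots,k$ are $G_d+\xi J$ and $G_{d+1}+\xi J$. The first is positive definite, because its leading minors are positive. By (B.1), the ratio of the second determinant to the first is less than $e^{2R}$.

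For $l=k+1,\ldots,m$ in turn, add $(-1)^l\beta_ls^{2l+1}$. As $\beta_l\to\infty$, the block of $P_\theta$ with indices $0,\ldots,l$ becomes positive definite. The determinant ratio for this block tends to the ratio for the preceding block. Taking each $\beta_l$ large enough, we obtain a polynomial $\theta_0$ such that
$$P_{\theta_0}\succ0,\qquad\det P_{\theta_0+s}<e^{2R}\det P_{\theta_0}.\tag{C.1}$$

Since $f$ is even, $\varphi_m$ is odd. Obtain $\theta_\delta$ from $\theta_0$ by replacing the term $(-1)^k\xi s^m$ with the real odd polynomial
$$\mathrm i\,\xi\,\delta^m\varphi_m\!\left(\frac{s}{\mathrm i\delta}\right).$$
Then $\theta_\delta\to\theta_0$ coefficientwise, so (C.1) holds for $\theta_\delta$ when $\delta$ is small. The stationary realization in Lemma II.3, followed by (II.1), gives a realistic reproduction with delay $d$ and rate less than $R$.

*Step 3: Distortion.* Let $\hat W,\hat V,\hat\eta$ be the transfer functions from the white pair $(W,\Sigma^{-1/2}N)$. The row vectors $\hat W$ and $\hat V$ have norm one. The matrix $\Phi$ is stable at $\theta_0$ and continuous in $\theta$, so $\hat\eta$ is bounded uniformly in $\omega$ and small $\delta$. By (II.3),
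$$(I-zA)\hat\eta=z^{-d}B\hat W-L_{\theta_\delta}\hat V.$$

Multiply on the left by $r=(1,s,\ldots,s^m)$, evaluated at $s=-\mathrm i\omega$. Taylor's theorem gives, uniformly for $|\omega|\le1$ and small $\delta$,
$$r(I-zA)=O(|\omega|^{m+1}),\qquad rB=1,\qquad rL_{\theta_\delta}=e^{\theta_\delta(\mathrm i\omega)}+O(|\omega|^{m+1}).$$
Therefore
$$\hat W=e^{\theta_\delta(\mathrm i\omega)-\mathrm id\omega}\,\hat V+O(|\omega|^{m+1}).$$
The exponent is purely imaginary. The spectral density $\Psi=|\hat W-\hat V|^2$ thus satisfies
$$\sqrt{\Psi(\omega)}\le\xi\delta^m|\varphi_m(\omega/\delta)|+O(|\omega|^{m+1}),\qquad|\omega|\le1.$$
Also $\Psi\le4$ everywhere. Hence, for all real $\lambda$ and a constant $c$ independent of $\delta$,
$$\delta^{-m}\sqrt{\Psi(\delta\lambda)}\le\xi|\varphi_m(\lambda)|+c|\lambda|^m\min(|\delta\lambda|,1).$$
Lemma II.2, (IV.1) and dominated convergence give $\limsup\delta^{-2m}D_d^{re}(R)\le\xi^2\sigma_m^2$. Letting $\xi\downarrow\kappa$ completes the proof of Theorem IV.1. ∎

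*Proof of Corollary IV.2.* For fixed $k$, $\rho_k\to1$ as $d\to\infty$. We can thus choose $d$ so large that the index $k$ associated with $(d,R)$ has $m=2k+1>j$.

Run the construction above with $\theta_0$, which requires no moment of $f$. Step 3 gives $\Psi(\omega)\le c\min(|\omega|^{2m},1)$. By dominated convergence, this reproduction $Y$ has distortion $o(\delta^{2j})$.

Let $\ell(z)=\sum_i\ell_iz^i$ be the Taylor polynomial of degree $j$ of $z^{-d}$ at $z=1$. Put
$$\hat Y_t=\sum_i\ell_iY_{t-d-i},$$
with $Y_t=0$ for $t\le0$. Then $\hat Y$ has zero delay and rate at most $R$. Since $|1-z^d\ell(z)|\le c\min(|\omega|^{j+1},1)$, the triangle inequality bounds the square root of its distortion by
$$\Big(\int|1-z^d\ell|^2S\Big)^{1/2}+\sum_i|\ell_i|\,\Big(\int\Psi S\Big)^{1/2}=o(\delta^j).$$

The first limit now follows from (IV.2) with $d=0$. For the second, fix any $d$ and choose $R''\ge R'$ with $e^{2R''}>\rho_d$. Then $D_d^{re}(R')\ge D_d^{re}(R'')\ge c'\delta^{4d+2}$ for some $c'>0$ and small $\delta$. Take $j=2d+1$. ∎

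## Appendix D. Proof of Theorem V.1

*Part (1), reduction.* Since $F$ has full column rank, $X^t$ and $W^t$ determine each other. A realistic $Y$ is the output of (V.1) driven by an IID $N(0,I)$ sequence $V$. Call its state $Z'$, and put $e_t=Z_t-Z_t'$.

The error $X_t-Y_t=Ce_{t-1}+F(W_t-V_t)$ is bounded in mean square if and only if $Ce_t$ is. By detectability, choose $K$ with $A-KC$ stable. The identity
$$e_t=(A-KC)e_{t-1}+KCe_{t-1}+B(W_t-V_t)$$
shows that this happens if and only if $e_t$ is bounded in mean square.

All eigenvalues of $\bar A$ have modulus at least one, so stabilizability makes $(\bar A,\bar B)$ controllable. If $\Gamma_d$ is singular, $\Gamma_{d+1}$ therefore has larger rank. In every case the right side of (V.2) equals $I(W_1;\bar Z_{d+1})$, where the bar denotes projection to the quotient.

*Converse.* Suppose that $e_t$ is bounded in mean square. As in (A.1), $\mathbb E[W_tV_s^T]=0$ for $t>s+d$. Hence
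$$\mathbb E[e_tV_s^T]=A^{t-s-d}\,\mathbb E[e_{s+d}V_s^T],\qquad t\ge s+d.$$
The left side is bounded in $t$, so the columns of these matrices lie in $\mathcal B$. It follows that $(\bar Z_{t+d},V^t)$ and $(\bar Z'_{t+d},V^t)$ have the same covariance for every $t$.

By the argument for (A.2), replacing $(W,V)$ with a jointly Gaussian pair of the same covariance does not increase mutual information. For that pair,
$$I(W^{n+d};V^n)\ge\sum_{t=1}^nI(\bar Z_{t+d};V_t\mid V^{t-1})=\sum_{t=1}^nI(\bar Z'_{t+d};V_t\mid V^{t-1})=n\,I(W_1;\bar Z_{d+1}).$$

*Achievability.* The components of $Z$ and $Z'$ in the stable invariant subspace always have bounded variance. If $A$ is stable, take $V$ independent of $W$. Otherwise discard these components, so that all eigenvalues of $A$ have modulus at least one.

The restriction of $A$ to $\mathcal B$ is then similar to an orthogonal matrix. So there is $\Xi\succeq0$ with range $\mathcal B$ and $A\Xi A^T=\Xi$. Let $\tilde\Gamma_d$ be the covariance of $Z_d$.

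Suppose the right side of (V.2) is finite. For $\beta>0$ put
$$P=\tilde\Gamma_d+\beta\Xi\succ0,\qquad L=A^dB.$$
Then (II.2) holds with $P'=\tilde\Gamma_{d+1}+\beta\Xi$. Apply Lemma II.3 with $\eta_0=Z_d+\zeta$, where $\zeta\sim N(0,\beta\Xi)$ is independent of the source. By induction,
$$\eta_t=Z_{t+d}+A^t\zeta-A^dZ'_t .$$
The variables $\eta_t$, $A^t\zeta$ and $Z_{t+d}-A^dZ_t$ have bounded variance, and $A$ is invertible. Hence $e_t$ has bounded variance. Comparing leading coefficients in $\beta$ shows that $\det P'/\det P\to\det\Gamma_{d+1}/\det\Gamma_d$ as $\beta\to\infty$.

*Dependence on $d$.* By its definition, $R_d^{\min}$ is nonincreasing in $d$. The matrix $\bar A^{-d}\Gamma_d(\bar A^{-d})^T$ is eventually bounded below by a positive definite matrix, and it grows at most polynomially. Hence $\frac1{2d}\log\det\Gamma_d\to\log|\det\bar A|$. The increments (V.2) are monotone, so they have this same limit, which is $\sum_i\log\max(1,|\lambda_i(A)|)$.

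*Part (2), converse.* Bounded error implies that $A^{-t}X_t$ and $A^{-t}Y_t$ have the same $L^2$ limit $\Theta=\sum_{j\ge1}A^{-j}W_j$. Thus
$$A^{t+d}\Theta=X_{t+d}+\Theta'=Y_{t+d}+\Theta'',$$
where $\Theta'$ and $\Theta''$ have the law of $\Theta$. The delay constraint makes $\Theta'$ independent of $(X_{t+d},Y^t)$. Realism makes $\Theta''$ independent of $(Y_{t+d},Y^t)$.

The characteristic function of $\Theta$ is an absolutely convergent product, and each factor has a closed nowhere dense zero set. By Baire's theorem it is nonzero on a dense set. Cancel it from the joint characteristic function of $(A^{t+d}\Theta,Y^t)$ and use continuity. This shows that $(X_{t+d},Y^t)$ and $(Y_{t+d},Y^t)$ have the same law. Therefore
$$I(X^{n+d};Y^n)\ge\sum_{t=1}^nI(X_{t+d};Y_t\mid Y^{t-1})=n\,I(X_1;X_{d+1}).\tag{D.1}$$

*Achievability.* Use the stated kernel with $Y_0=0$. We claim that $(Y^t,X_{t+d})$ has the law of $(X^t,X_{t+d})$. This is trivial for $t=0$.

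Suppose it holds at $t-1$. Since $W_{t+d}$ is independent of the past, $(Y^{t-1},X_{t+d})$ has the law of $(X^{t-1},X_{t+d})$. By the Markov property, the kernel is the conditional law of $X_t$ given the latter pair. The claim follows at $t$.

So $Y$ is realistic, and the law of $X_{t+d}-A^dY_t$ does not depend on $t$. Since $A$ is invertible, the error is bounded in mean square. Finally, given $Y^{t-1}$, the variable $Y_t$ depends on the source only through $X_{t+d}$. Hence (D.1) holds with equality. ∎
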